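# Watermarking in the Approximation Error: The Quality-Detectability Frontier for Expert Mixtures and Gaussian Bottleneck Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MarkTune embeds a watermark by fine-tuning toward a detection statistic while anchoring the model to human text. We determine, in two models, when this anchor helps and by how much. Let $D=\log(1/\alpha)/n$ be the evidence per token needed to detect $n$ tokens at false positive rate $\alpha$. The *price* of a watermark is its least excess cross-entropy over the best model of the same architecture.

The first model is a mixture of many softmax experts, with uniformly random routing, independent random target distributions, and any expert architecture with a linear last layer. The price is $\Theta(D)$ if the expert's logits form a linear space. For every other architecture it is $o(D)$, and it is never below order $D^2$.

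The second model is a shared bottleneck with Gaussian outputs and a smooth width scaling law $\mathcal L$. Suppose that generated and human contexts agree to second order, that $\alpha\to0$, and that $n$ lies in an explicit intermediate range. Then the price over all schemes is $(\tfrac32+o(1))\,\mathcal L''D^2/(\mathcal L')^2$. With a suitable key subspace and regularization coefficient, the exact maximizer of the MarkTune objective comes within a factor of 17 of this price. Schemes that see only the base model pay order $D$ in the worst case.

## 1 Introduction

A watermark for an open-weight language model has to live in the weights, and moving the weights costs quality. GaussMark [2] adds a Gaussian key to the weights and detects it with a normalized score statistic. MarkTune, by Zhao, Wu and Block [1], uses that statistic as a reward. Its central proposal is to regularize toward human text instead of toward the base model, because the base model is imperfect and distant models may be just as good.

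The experiments in [1] support this proposal. Regularizing toward the base model gives almost no gain over GaussMark, while regularizing toward human text does. Fine-tuning on that text alone does not improve the base model, so the gain is not explained by undertraining.

The theory does not yet account for this. The analysis in [1] is for linear-softmax models that contain the target distribution. It shows that a reward of size $z$ costs order $z^2$, which is also what GaussMark pays. The optimal frontier is left open, as is a power guarantee for the normalized reward with the cross-entropy regularizer.

This raises the question: *if the base model is already the best in its class, can its imperfection pay for a watermark, and what is the least that remains to be paid?*

**Our contribution.** We answer this question in two population-level models, with a detector that sees the contexts.

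- *Dichotomy.* For large, uniformly routed mixtures of experts with independent random targets and linear last layers, the price is $\Theta(D)$ exactly when the expert is a linear-softmax model, and $o(D)$ otherwise (Theorem 3.1). In this setting, the model analyzed in [1] is the only one in which the anchor cannot give an unbounded gain.
- *Exact frontier.* For a Gaussian bottleneck, under assumptions (A1)–(A3) of Section 4, we find the price over all keys, embeddings and detectors, including its constant (Theorem 4.1). It is quadratic in $D$, hence of *fourth* order in the detection $z$-score, and it depends on the language only through the scaling law.
- *MarkTune attains it.* Under the same assumptions, and with a key subspace that we specify, the maximizer of the normalized, cross-entropy-regularized objective is optimal up to a factor of 17 (Theorem 4.2). No scheme built from the base model alone has such a guarantee (Proposition 4.3).

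### 1.1 Related Work

Model-embedded watermarks have been obtained by distillation [4] and by weight editing [2, 3, 5]. Work on optimal watermarking [6, 7, 8] constrains the watermarked distribution relative to the unwatermarked one. We measure loss on human text within a fixed model class, so approximation error enters the problem.

The existence of many near-optimal models is Breiman's Rashomon effect [9]. Hsu and Calmon [10] measure it by a per-sample channel capacity. That nonconvex sets have points with several best approximations is the Motzkin–Bunt theorem; see [12] for Bregman distances and [11] for neural networks. Our tie argument adapts this idea. Hiding information in near-ties appears in perturbed-quantization steganography [14] and, at the token level, in [15]. Aldous and Percus [13] study how the cost of a near-optimal solution scales with its distance from the optimum.

Our bottleneck proofs borrow two devices from unbiased low-rank approximation [16, 17]: applying the Eckart–Young theorem to a flattened spectrum, and mixing singular directions with random signs. Those papers minimize the variance of an unbiased approximation. Here we maximize detectable variation at a given loss.

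## 2 Preliminaries

**Hypothesis testing.** A *text* is a prompt together with $n$ generated tokens. The prompt has a fixed law and is independent of the key. A *scheme* consists of a random key $\xi$, a model $p_\xi$ in a given class, and a test that sees the key and the text.

The scheme has *level* $\alpha$ if every fixed text is flagged with probability at most $\alpha$ over the key. This is the composite null of [1, 2]. Its *power* is the probability of flagging a text drawn from $p_\xi$. Throughout,
$$I=\log(1/\alpha),\qquad D=I/n .$$

Let $P_\xi$ be the law of text from $p_\xi$, and let $Q$ be any fixed law on texts. If a scheme has level $\alpha$ and power at least $1-\beta>\alpha$, data processing gives
$$\mathbb E_\xi\,\mathrm{KL}(P_\xi\|Q)\ \ge\ \mathrm{kl}(1-\beta\,\|\,\alpha)\ \ge\ (1-\beta)I-\log2. \tag{1}$$
For $\alpha\le\beta\le1/4$, the right side is at least $I/4$.

**Cost and price.** A *language* is a law on human (context, next token) pairs. Let $L(p)$ be the per-token cross-entropy of $p$ on the language, and set
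$$\operatorname{cost}(p)=L(p)-\inf_{p'}L(p'),$$
where the infimum is over the model class. A minimizer is called the base model.

The *price* $\varepsilon^\star$ is the infimum of $\sup_\xi\operatorname{cost}(p_\xi)$ over all schemes of level $\alpha$ and power at least $1-\beta$. Schemes may depend on the language.

**GaussMark and MarkTune.** Let $G$ be the gradient of the base model's log-likelihood of the text with respect to the watermarked weights. The GaussMark statistic is
$$\psi=\langle\xi,G\rangle/\|G\|,\qquad \xi\sim\mathcal N(0,\mathbb I),$$
with $\psi=0$ if $G=0$. The scale of the key cancels, so we set it to one. Flagging when $\psi\ge\Phi^{-1}(1-\alpha)$ has level $\alpha$ for $\alpha<1/2$. MarkTune with its default regularizer maximizes
$$\mathbb E_{\text{text}\sim p}[\psi]-\lambda L(p). \tag{2}$$

## 3 A Dichotomy for Mixtures of Experts

**Model.** There are $m$ experts, each with a finite input set $\mathcal S$ and a finite vocabulary $\mathcal V$. In both human and generated text, the contexts $(e_t,s_t)$ are independent and uniform on $[m]\times\mathcal S$. This idealizes routing by a hash.

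An expert is described by its table of logits, which we center so that it lies in
$$\mathcal H=\Big\{f\in\mathbb R^{\mathcal S\times\mathcal V}:\ \sum_yf(s,y)=0\text{ for all }s\Big\},\qquad N=\dim\mathcal H .$$
It generates from $p_f(y\mid s)\propto e^{f(s,y)}$. The *architecture* is the closure $\mathcal F\subseteq\mathcal H$ of the set of tables an expert can compute, and the model class is $\mathcal F^m$. We assume only that $\mathcal F\ne\{0\}$ is closed under multiplication by real scalars. This holds for any network with an unconstrained linear last layer.

At expert $e$, the human next-token law is $1/|\mathcal V|+\mu_e(s,\cdot)$ with $\mu_e\in\mathcal H$. Fix $0<b<1/|\mathcal V|$, and let $\mathcal M$ be the set of $\mu$ for which all these probabilities are at least $b$. The targets $\mu_1,\mu_2,\dots$ are i.i.d. from a law $\nu$ on $\mathcal M$ whose density is bounded above and below by positive constants. A table is *optimal for $\mu$* if it minimizes the cross-entropy on $\mu$ over $\mathcal F$.

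**Theorem 3.1.** *In this model there are constants $c,C,D_0>0$, depending only on $\mathcal F$ and $\nu$, with the following property. Fix $n$ and $\alpha\le\beta\le1/4$ with $D\le D_0$. Almost surely, for all sufficiently large $m$:*

1. *If $\mathcal F$ is a linear subspace, then $cD\le\varepsilon^\star\le CD$.*
2. *If $\mathcal F$ is not a linear subspace, then $cD^2\le\varepsilon^\star\le CD^{1+1/N}$.*
3. *If some $\mu$ in the interior of $\mathcal M$ has finitely many optimal tables, and at least two, then $cD^2\le\varepsilon^\star\le CD^2$. This condition holds whenever $\mathcal F$ is a finite union of closed convex sets and is not a linear subspace.*

The proof is in Appendix A.1. A nonlinear architecture always has a target with two optimal tables. Experts whose targets are near that tie can use either table at almost no cost, and the key chooses between them.

**Remark 3.2.** If the tables span $\mathcal H$, then case 1 occurs only when $\mathcal F=\mathcal H$. For such architectures, the price is $o(D)$ if and only if the expert is too small to fit every target. Case 3 includes linear-softmax experts with a bound on the number of nonzero weights, whenever that bound makes the class nonlinear.

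## 4 The Exact Frontier for a Shared Bottleneck

Theorem 3.1 uses separate experts and says little about constants. We now turn to a model in which all parameters are shared.

**Model.** Identify tokens with their embeddings $y_t\in\mathbb R^d$. Let $\varphi_t$ be a frozen feature vector computed from the prompt and the earlier tokens. The model generates
$$y_t\sim\mathcal N(A\varphi_t,\mathbb I),\qquad A=WU,\qquad \operatorname{rank}A\le r .$$
This is a softmax with logits $\langle y,WU\varphi_t\rangle$ over a Gaussian continuum of tokens, with hidden width $r$. We write $P_A$ for the law of the text, for a matrix $A$ of any rank. Matrix norms are Frobenius norms.

The language is any law with finite second moments, normalized so that $\mathbb E\varphi\varphi^\top=\mathbb I$. Take a singular value decomposition
$$A^\star:=\mathbb E\,y\varphi^\top=\sum_is_iu_iv_i^\top,\qquad s_1\ge s_2\ge\cdots .$$
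Then $L(A)=\text{const}+\frac12\|A-A^\star\|^2$, and the base model is $A_0=\sum_{i\le r}s_iu_iv_i^\top$. The width scaling law is
$$\mathcal L(k)=\sum_{i>k}\ell_i,\qquad \ell_i=s_i^2/2,$$
and $\operatorname{cost}(A)=\frac12\|A-A^\star\|^2-\mathcal L(r)$. Let $g=\ell_r>0$, the discrete slope $|\mathcal L'(r)|$.

**Assumptions.** We let $n\to\infty$ with $\beta\in(0,1)$ fixed. Everything else may depend on $n$.

- **(A1)** *Generated contexts match human contexts to second order:*
$$\delta:=\sup_{\operatorname{rank}A\le r,\ \|v\|=1}\Big\|\frac1n\sum_{t=1}^n\langle v,\varphi_t\rangle^2-1\Big\|_{L^2(P_A)}\longrightarrow0 .$$
- **(A2)** *The scaling law has a curvature $h=\mathcal L''(r)>0$.* That is, for every fixed $K$, $\ell_i-\ell_{i+1}=(1+o(1))h$ uniformly over $|i-r|\le KD/g$, and these indices exist.
- **(A3)** *The text has intermediate length:* $I\to\infty$, $ng\to0$, and $hD/g^2\to0$.

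Assumption (A1) permits dependence between tokens. It holds, for example, for i.i.d. human contexts whose one-dimensional projections have bounded fourth moments. In (A3), the condition $ng\to0$ says that the text is too short to reveal any single marginal hidden unit.

Define
$$\varepsilon_0=\frac32\cdot\frac{hD^2}{g^2},$$
which is $o(D)$ by (A3).

**Theorem 4.1.** *Under (A1)–(A3), $\varepsilon^\star=(1+o(1))\,\varepsilon_0$. More precisely, for each fixed $\eta\in(0,1)$:*

1. *Every level-$\alpha$ scheme whose cost is at most $(1-\eta)\varepsilon_0$ for all keys has power $o(1)$.*
2. *Algorithm 1 has level $\alpha$, power $1-o(1)$, and cost $(1+o(1))(1+\eta)^2\varepsilon_0$ for every key.*

For example, suppose that $\mathcal L(k)\propto k^{-a}$ on $[r/2,2r]$ for a fixed $a>0$. Then (A2) and (A3) hold when $I\to\infty$ and $I/\mathcal L(r)\ll n\ll r/\mathcal L(r)$. Given (A1), we obtain
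$$\varepsilon^\star=(1+o(1))\,\frac{3(a+1)}{2a}\cdot\frac{\log^2(1/\alpha)}{n^2\,\mathcal L(r)} .$$
The larger the approximation error $\mathcal L(r)$, the cheaper the watermark.

**Design motivation.** The last directions that the base model keeps are barely more useful than the first ones it discards. Rotating one into the other changes the predictions by the sum of their values, but changes the loss only by their difference. We pair these directions as
$$j^-=r+1-j,\qquad j^+=r+j .$$

> **Algorithm 1.** Watermarking by rotation at the width cutoff
>
> 1. Set $w=\lceil3(1+\eta)D/g\rceil$ and $q_j=\frac12(1-j/w)$ for $j\le w$.
> 2. Draw $\xi$ uniformly from $\{\pm1\}^w$, and set $z_j=\sqrt{1-q_j}\,u_{j^-}+\xi_j\sqrt{q_j}\,u_{j^+}$.
> 3. Release $A_\xi=\Pi_\xi A^\star$, where $\Pi_\xi$ projects onto the span of $u_1,\dots,u_{r-w},z_1,\dots,z_w$.
> 4. Write $A_\xi=\bar A+\sum_j\xi_jB_j$, where $\bar A=\mathbb E_\xi A_\xi$ and
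> $$B_j=\sqrt{q_j(1-q_j)}\,\big(s_{j^-}u_{j^+}v_{j^-}^\top+s_{j^+}u_{j^-}v_{j^+}^\top\big).$$
> 5. Given a text, compute $G_j=\sum_t\langle y_t-\bar A\varphi_t,B_j\varphi_t\rangle$. Flag it if $\langle\xi,G\rangle/\|G\|\ge\sqrt{2I}$.

**MarkTune finds the rotation.** Factor the base model as $W_0=[s_1u_1,\dots,s_ru_r]$ and $U_0=[v_1,\dots,v_r]^\top$. As watermarked weights, take the coordinates $u_{j^+}^\top We_{j^-}$ for $j\le w$, where $e_i$ is the $i$th standard basis vector. The directions $u_{j^+}$ are the leading left singular vectors of the cross-entropy gradient $\nabla L(A_0)=A_0-A^\star$.

**Theorem 4.2.** *Assume (A1)–(A3), and use these watermarked weights with $w=\lceil7D/g\rceil$ and $\lambda=\sqrt I/(250\,\varepsilon_0)$. Let $\hat A(\xi)$ be any measurable choice of global maximizer of (2) over matrices of rank at most $r$. Then the GaussMark test has level $\alpha$ and power $1-o(1)$. Moreover, $\operatorname{cost}(\hat A(\xi))\le17\,\varepsilon_0$ with probability $1-o(1)$ over the key.*

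Releasing the base model for the exceptional keys gives a scheme with this cost bound for every key.

**The anchor is necessary.** Let $T=A^\star-A_0$. Replacing $y$ by $y-2T\varphi$ gives a second language, with regression matrix $A_0-T$. It has the same contexts, base model and scaling law as the first.

**Proposition 4.3.** *Assume (A1) and $I\to\infty$. If the same scheme, of level $\alpha$ and power at least $1-\beta$, is used for both languages, then its expected cost on one of them is at least $(1-\beta-o(1))D$.*

This covers GaussMark, distillation from the base model, and MarkTune with a KL anchor to the base model. It does so even when they are given the key subspace of Theorem 4.2, because that subspace is the same for both languages. The human-text anchor therefore gains a factor of order $g^2/(hD)\to\infty$.

**Robustness to fine-tuning.** Gradient flow learns the weakest retained direction on a time scale of about $g^{-1/2}$ [18]. The watermark outlasts this scale by an unbounded factor.

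**Corollary 4.4.** *In the setting of Theorem 4.2, release $\hat A=WU$ with $W^\top W=UU^\top$. After gradient flow on $(W,U)$ for the population cross-entropy, run for any deterministic time $o\big(g^{-1/2}\cdot g^2/(hD)\big)$, the test still has power $1-o(1)$.*

## 5 Conclusion

By (1), a detectable model must stay a certain KL distance from the base model. In the two settings studied here, that distance need not be paid in cross-entropy. A nonlinear class that cannot fit the language offers choices between nearly equivalent errors, and a key can make those choices. For a Gaussian bottleneck, the remaining price is set by the curvature of the scaling law, and the MarkTune objective reaches it up to a constant.

## A Theorems and Proofs

### A.1 Proof of Theorem 3.1

Constants in this subsection depend only on $\mathcal F$ and $\nu$. Give $\mathcal H$ the inner product $\langle f,f'\rangle=|\mathcal S|^{-1}\sum_{s,y}f(s,y)f'(s,y)$, and put
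$$\Lambda(f)=\frac1{|\mathcal S|}\sum_s\log\Big(\frac1{|\mathcal V|}\sum_ye^{f(s,y)}\Big),\qquad V(\mu)=\max_{f\in\mathcal F}\big[\langle\mu,f\rangle-\Lambda(f)\big].$$
The cross-entropy of $f$ on $\mu$ is $\log|\mathcal V|+\Lambda(f)-\langle\mu,f\rangle$. The function $\Lambda$ is strictly convex on $\mathcal H$, with Hessian at most the identity, and $0\le\Lambda(f)\le\|f\|^2/2$.

Define the regret $\operatorname{reg}_\mu(f)=V(\mu)-\langle\mu,f\rangle+\Lambda(f)$. The cost of a model is the average regret of its experts.

If all target probabilities are at least $b/2$, the cross-entropy is at least $c\|f\|$, while the table $0\in\mathcal F$ achieves $\log|\mathcal V|$. So on a convex neighborhood of $\mathcal M$, optimal tables exist and have norm at most some $R$. There $V$ is convex and $R$-Lipschitz.

We use Danskin's theorem in the following form. For a maximum of $\langle\mu,f\rangle-\Lambda(f)$ over a compact set of tables, the one-sided derivative in direction $v$ is the largest value of $\langle v,f\rangle$ among the maximizers.

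*Step 1: a nonlinear architecture has a tie.* Let $X=\operatorname{span}\mathcal F$, and suppose there is $f^\circ\in X\setminus\mathcal F$. Choose unit vectors $f_i\in\mathcal F$ that span $X$. All their multiples lie in $\mathcal F$, so for $\mu\in X$ near $0$,
$$V(\mu)\ge\max_i\max_{x\in\mathbb R}\big[x\langle\mu,f_i\rangle-x^2/2\big]\ge c\|\mu\|^2,\qquad V(0)=0 .$$

Fix a closed ball of $X$ centered at $0$ and contained in the interior of $\mathcal M$. For small $\tau>0$, the function $\langle\mu,\tau f^\circ\rangle-V(\mu)$ is negative on the boundary of this ball and zero at its center. It therefore attains its maximum at a point $\mu_0$ off the boundary.

If $\mu_0$ had a unique optimal table $f$, Danskin's theorem would give $\langle v,\tau f^\circ-f\rangle\le0$ for every $v\in X$. Then $\tau f^\circ=f\in\mathcal F$, a contradiction. So $\mu_0$ has at least two optimal tables.

If $\mathcal F$ is a finite union of closed convex sets, strict convexity allows at most one optimal table in each. This proves the last sentence of part 3.

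*Step 2: near-ties are frequent.* Let $\mathcal T_\rho$ be the set of targets in $\mathcal M$ that have two optimal tables at distance at least $\rho$. If $\mu$ is within $\kappa$ of a point of $\mathcal T_\rho$, then the two tables at that point have regret at most $2R\kappa$ on $\mu$.

By Step 1, for some $\rho>0$ and all small $\kappa$, the $\kappa$-neighborhood of $\mathcal T_\rho$ has $\nu$-measure at least $c\kappa^N$. We show that the hypothesis of part 3 improves this to $c\kappa$.

Let $\mu_0$ be an interior target whose optimal set $\mathcal O$ is finite, with at least two points and pairwise distances at least $3\rho$. Choose $v$ so that $\langle v,\cdot\rangle$ has a unique maximizer $f_1$ on $\mathcal O$. Let $V_1$ and $V_2$ be the analogues of $V$ over the tables of norm at most $R$ that satisfy $\|f-f_1\|\le\rho$ and $\|f-f_1\|\ge2\rho$, respectively.

By compactness, $V=\max(V_1,V_2)$ near $\mu_0$. Also $V_1(\mu_0)=V_2(\mu_0)$. By Danskin's theorem, for a small $x>0$ the difference $V_1-V_2$ is positive at $\mu_0+xv$ and negative at $\mu_0-xv$.

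These signs persist when both points are translated by any vector in a small ball of $v^\perp$. Each translated segment therefore contains a zero of $V_1-V_2$, which is a point of $\mathcal T_\rho$. Fubini's theorem gives the bound $c\kappa$.

*Step 3: pairs of tables give a watermark.* Call $f^+,f^-\in\mathcal F$ a *pair* if they lie in a fixed ball and are at distance at least $\rho$. Put $\bar p=(p_{f^+}+p_{f^-})/2$. By compactness there is $\gamma>0$ such that every pair satisfies
$$\frac1{|\mathcal S|}\sum_{s,y}\sqrt{p_{f^\pm}(y\mid s)\,\bar p(y\mid s)}\le1-\gamma .$$

Suppose that $\lceil2Dm/\gamma\rceil$ experts each have a pair with regrets at most $\omega$. Mark these experts, and let independent uniform signs $\xi_e$ select their tables. Give all other experts optimal tables. For large $m$, the cost is at most $4D\omega/\gamma$ for every key.

Let $Z$ be the product of the ratios $p_{f_e^{\xi_e}}(y_t\mid s_t)/\bar p_e(y_t\mid s_t)$ over the first visits to marked experts $e=e_t$. For each fixed text, $\mathbb E_\xi Z=1$. Flagging when $Z\ge1/\alpha$ therefore has level $\alpha$.

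Let $Z'$ be the same product over all visits to marked experts. For generated text, $Z=Z'$ except with probability $n^2/m$. Given the key, the steps are independent, so $\mathbb E\,Z'^{-1/2}\le(1-2D)^n\le\alpha^2$. By Markov's inequality, the miss probability is at most $n^2/m+\alpha^{3/2}$. This is at most $\beta$ for large $m$.

If $\mathcal F$ is linear, fix a nonzero $v\in\mathcal F$. Every expert has the pair $f_0\pm v$, where $f_0$ is its optimal table, with regrets at most $\|v\|^2/2$. This gives the upper bound in part 1.

Otherwise, choose $\kappa$ so that the lower bound on the measure in Step 2 equals $4D/\gamma$. By the law of large numbers, enough experts have a pair with $\omega=2R\kappa$. Since $\kappa=O(D^{1/N})$ in general, and $\kappa=O(D)$ under the hypothesis of part 3, the remaining upper bounds follow.

*Step 4: lower bounds.* For a target $\mu$ with optimal table $f_0$, let $k(f)$ be the average over $s$ of $\mathrm{KL}(p_f(\cdot\mid s)\|p_{f_0}(\cdot\mid s))$. Apply (1) with $Q$ the law of the base model. The average of $k$ over experts and keys must be at least $D/4$.

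If $\mathcal F$ is linear, first-order optimality shows that $\operatorname{reg}_\mu(f)$ is the average over $s$ of $\mathrm{KL}(p_{f_0}\|p_f)$. The probabilities $p_{f_0}$ are bounded below. Bounding KL by $\chi^2$ and then applying Pinsker's inequality gives $k(f)\le C\operatorname{reg}_\mu(f)$. This proves part 1.

For general $\mathcal F$, take an orthonormal basis $(b_i)$ of $\mathcal H$ and a small $\kappa>0$, and let
$$\Delta_i(\mu)=V(\mu+\kappa b_i)+V(\mu-\kappa b_i)-2V(\mu).$$
For every $f\in\mathcal F$, the definition of $V$ gives
$$\pm\kappa\langle b_i,f-f_0\rangle\le\operatorname{reg}_\mu(f)+\big[V(\mu\pm\kappa b_i)-V(\mu)\mp\kappa\langle b_i,f_0\rangle\big].$$
The two brackets are nonnegative and sum to $\Delta_i(\mu)$. Log-likelihood ratios are bounded by twice the largest logit difference, so $k(f)\le C\|f-f_0\|$. Hence
$$k(f)\le\frac C\kappa\Big(\operatorname{reg}_\mu(f)+\sum_i\Delta_i(\mu)\Big).$$

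On any segment of $\mathcal M$ parallel to $b_i$, the integral of $\Delta_i$ telescopes and is at most $2R\kappa^2$. Since $\Delta_i\ge0$ and $\nu$ has bounded density, $\mathbb E_\nu\Delta_i\le C\kappa^2$. The law of large numbers now gives, for large $m$,
$$D/4\le C(\varepsilon^\star/\kappa+\kappa).$$
Taking $\kappa=D/(8C)$ yields $\varepsilon^\star\ge cD^2$. ∎

### A.2 Two lemmas for the bottleneck

Assume (A1)–(A3). Then $D/g\to\infty$. Uniformly over $|i-r|=O(D/g)$,
$$s_i=(1+o(1))\sqrt{2g},\qquad s_i-s_{i+1}=(1+o(1))\,h/\sqrt{2g}. \tag{3}$$

For any matrices $X,Y$, the absolute eigenvalues of the symmetric part of $X^\top Y$ sum to at most $\|X\|\|Y\|$. Applying (A1) to its eigenvectors gives, whenever $\operatorname{rank}A\le r$,
$$\Big\|\sum_t\langle X\varphi_t,Y\varphi_t\rangle-n\langle X,Y\rangle\Big\|_{L^2(P_A)}\le\delta n\|X\|\|Y\|. \tag{4}$$

Under $P_A$, the innovations $\zeta_t=y_t-A\varphi_t$ are standard Gaussian given the past. For any $A'$,
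$$\log\frac{dP_A}{dP_{A'}}=\frac12\sum_t\|(A-A')\varphi_t\|^2+\sum_t\langle\zeta_t,(A-A')\varphi_t\rangle. \tag{5}$$
In particular, $\mathrm{KL}(P_A\|P_{A'})\le\frac{1+\delta}2\,n\|A-A'\|^2$ when $\operatorname{rank}A\le r$.

The first lemma places all cheap models in one ball.

**Lemma A.1.** *There is a matrix $A_c$ such that, uniformly over $A$ of rank at most $r$,*
$$\|A-A_c\|^2\le(1+o(1))\,D\,\big(1+\operatorname{cost}(A)/\varepsilon_0\big).$$
*Consequently, $\|A-A_0\|^2\le5D(1+\operatorname{cost}(A)/\varepsilon_0)$ for large $n$.*

*Proof.* Let $w=\lceil3D/g\rceil$ and $\tau=s_{r-w}$, and define $\kappa$ by $(1-\kappa)\tau=s_{r+w}$. By (3),
$$\kappa=(1+o(1))\,hw/g=(1+o(1))\,2\varepsilon_0/D\to0 .$$
Flatten the spectrum by setting
$$\tilde s_i=\begin{cases}s_i,&i\le r-w,\\ \tau,&r-w<i<r+w,\\ s_i/(1-\kappa),&i\ge r+w.\end{cases}$$
This sequence is nonincreasing. Put $\tilde A=\sum_i\tilde s_iu_iv_i^\top$, and define $A_c$ by $A^\star=(1-\kappa)\tilde A+\kappa A_c$. Then
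$$\kappa\|A-A_c\|^2+(1-\kappa)\|A-\tilde A\|^2-\|A-A^\star\|^2$$
does not depend on $A$.

The Eckart–Young theorem gives $\|A-\tilde A\|^2\ge\sum_{i>r}\tilde s_i^2$ when $\operatorname{rank}A\le r$. Comparing the constant expression at $A$ and at $A_0$, we obtain
$$\|A-A_c\|^2\le\frac{2\operatorname{cost}(A)}\kappa+\|A_0-A_c\|^2+\frac1\kappa\sum_{i\le r}(\tilde s_i-s_i)^2 .$$
The first term is $(1+o(1))D\operatorname{cost}(A)/\varepsilon_0$. The last is at most $w\kappa\tau^2=o(D)$.

For the middle term, the coefficient of $u_iv_i^\top$ in $A_c$ is $s_i$ for $i\le r-w$ and $0$ for $i\ge r+w$. In between, (3) shows that it equals
$$\tau\,\frac{s_i-s_{r+w}}{s_{r-w}-s_{r+w}}=\tau\Big(\frac{r+w-i}{2w}+o(1)\Big).$$
Thus $\|A_0-A_c\|^2=(1+o(1))\tau^2(w/12+w/12)=(1+o(1))D$. The final assertion follows from the triangle inequality. ∎

The second lemma linearizes the normalized statistic. Given matrices $\bar A,B_1,\dots,B_w$, write
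$$G_j=\sum_t\langle y_t-\bar A\varphi_t,B_j\varphi_t\rangle,\qquad B_\xi=\sum_j\xi_jB_j,\qquad \sigma^2=\sum_j\|B_j\|^2 .$$

**Lemma A.2.** *Fix $K$. Suppose that the $B_j$ have mutually orthogonal column spaces and that $\max_j\|B_j\|^2\le K\sigma^2g/D$. Then under $P_A$,*
$$\frac{\langle\xi,G\rangle}{\|G\|}=\frac{\sqrt n}{\sigma}\,\langle A-\bar A,B_\xi\rangle+o_P(\sqrt I),$$
*uniformly over $(A,\xi)$ with $\operatorname{rank}A\le r$, $\|A-\bar A\|^2\le KD$ and $\|B_\xi\|\le K\sigma$.*

*Proof.* Put $\Delta=A-\bar A$, and split $G_j=d_j+M_j$, where
$$d_j=\sum_t\langle\Delta\varphi_t,B_j\varphi_t\rangle,\qquad M_j=\sum_t\langle\zeta_t,B_j\varphi_t\rangle .$$

*Step 1: the numerator.* By (4) and orthogonality of martingale increments,
$$\langle\xi,G\rangle=n\langle\Delta,B_\xi\rangle+O_P\big(\sqrt n\,\sigma(\delta\sqrt I+1)\big).$$
Also $|n\langle\Delta,B_\xi\rangle|=O(\sqrt n\,\sigma\sqrt I)$. It remains to show that $\|G\|^2=(1+o_P(1))n\sigma^2$.

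*Step 2: the drift is negligible in the denominator.* Let $\Pi_j$ project onto the column space of $B_j$. Applying (4) with $X=\Pi_j\Delta$ and $Y=B_j$ gives
$$\mathbb E\|d\|^2\le(1+\delta)^2n^2\|\Delta\|^2\max_j\|B_j\|^2=O(ng)\,n\sigma^2=o(n\sigma^2).$$

*Step 3: the noise concentrates.* Let $Q_j=\sum_t\|B_j\varphi_t\|^2$. Each $M_j^2-Q_j$ is the final value of a martingale. For different $j$, the increments are conditionally independent, because they use orthogonal projections of $\zeta_t$. So these variables are uncorrelated.

Writing the $\zeta_t$ as Brownian increments, the Burkholder–Davis–Gundy inequality gives $\mathbb EM_j^4\le C\,\mathbb EQ_j^2$. By (4), $\mathbb EQ_j^2\le(1+\delta)^2n^2\|B_j\|^4$. Hence
$$\mathbb E\Big(\|M\|^2-\sum_jQ_j\Big)^2\le Cn^2\sigma^2\max_j\|B_j\|^2=o(n^2\sigma^4).$$
Finally, (4) gives $\|\sum_jQ_j-n\sigma^2\|_{L^2}\le\delta n\sigma^2$. ∎

### A.3 Proof of Theorem 4.1

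*Step 1: the converse.* If $\operatorname{cost}(A)\le(1-\eta)\varepsilon_0$, Lemma A.1 gives $n\|A-A_c\|^2\le(2-\eta+o(1))I$. Apply (5) with $A'=A_c$. By (4), its first term is at most $(1-\eta/2+o_P(1))I$, and its second term is $O_P(\sqrt I)$.

Uniformly over such $A$, the likelihood ratio therefore exceeds $e^{(1-\eta/4)I}$ with $P_A$-probability $o(1)$. Text from $P_{A_c}$ is independent of the key, so it is flagged with probability at most $\alpha$. Changing measure and averaging over keys bounds the power by
$$o(1)+e^{(1-\eta/4)I}\alpha=o(1).$$

*Step 2: the cost of Algorithm 1.* The matrix $A_\xi$ has rank at most $r$, and
$$\|A^\star-\Pi_\xi A^\star\|^2=\|A^\star\|^2-\|\Pi_\xi A^\star\|^2 .$$
For any choice of the $q_j$ and the signs, it follows that
$$\operatorname{cost}(A_\xi)=\sum_jq_j(\ell_{j^-}-\ell_{j^+})=(1+o(1))\,h\sum_jq_j(2j-1). \tag{6}$$
For $q_j=\frac12(1-j/w)$, this is $(1+o(1))hw^2/6=(1+o(1))(1+\eta)^2\varepsilon_0$.

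*Step 3: level and power.* For a fixed text, the statistic is a sum of independent signs whose coefficient vector has norm at most one. By Hoeffding's inequality, it reaches $\sqrt{2I}$ with probability at most $e^{-I}=\alpha$.

Expanding $z_jz_j^\top A^\star$ gives the formula for $B_j$ in Algorithm 1. These matrices have orthogonal column spaces and satisfy $\|B_j\|^2\le(1+o(1))g$. Moreover,
$$\sigma^2=(1+o(1))\,4g\sum_jq_j(1-q_j)=(1+o(1))\,\tfrac23gw=(1+o(1))\,2(1+\eta)D .$$
Since $A_\xi-\bar A=B_\xi$ and $\|B_\xi\|=\sigma$, Lemma A.2 shows that the statistic is $\sqrt{2(1+\eta)I}+o_P(\sqrt I)$. The power tends to one. ∎

### A.4 Proof of Theorem 4.2

For the chosen weights, the GaussMark gradient is the vector $G$ of Lemma A.2 with $\bar A=A_0$ and $B_j=u_{j^+}v_{j^-}^\top$. Thus $\sigma^2=w$, $\|B_\xi\|=\|\xi\|$ and $\langle A_0,B_\xi\rangle=0$. Define the reward and its linearization by
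$$\mathcal R_\xi(A)=\mathbb E_{P_A}\psi,\qquad S_\xi(A)=\sqrt{n/w}\,\langle A,B_\xi\rangle .$$

The reward is bounded by $\|\xi\|$. It is continuous on matrices of rank at most $r$, by (5) and Pinsker's inequality. The cost is coercive, so maximizers exist. The level is $\alpha$ because, for each fixed text, $\psi$ is standard normal or zero.

*Step 1: the maximizer has expected cost $O(\varepsilon_0)$.* Consider any measurable embedding $\Gamma(\xi)$ of rank at most $r$, and put $x=\mathbb E\operatorname{cost}(\Gamma)/\varepsilon_0$. If the text is instead drawn from $P_{A_0}$ independently of the key, then $\mathbb Ee^{\psi^2/4}\le\sqrt2$.

The Donsker–Varadhan inequality states that $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Together with (5) and Lemma A.1, it shows that for text generated by $\Gamma$ and large $n$,
$$\mathbb E\psi^2\le4\,\mathbb E_\xi\mathrm{KL}(P_{\Gamma(\xi)}\|P_{A_0})+2\log2\le11\,I\,(1+x). \tag{7}$$

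Comparing $\hat A$ with $A_0$ in (2) gives
$$\lambda\operatorname{cost}(\hat A)\le\mathcal R_\xi(\hat A)-\mathcal R_\xi(A_0)\le2\|\xi\|,$$
so $x$ is finite for $\Gamma=\hat A$. Since $\mathbb E_\xi\mathcal R_\xi(A_0)=0$, taking expectations and using (7) yields $x/250\le\sqrt{11(1+x)}$. Hence $x=O(1)$.

*Step 2: linearization.* We claim that every embedding with $\mathbb E\operatorname{cost}(\Gamma)=O(\varepsilon_0)$ satisfies
$$\psi=S_\xi(\Gamma)+o_P(\sqrt I),\qquad \mathcal R_\xi(\Gamma)=S_\xi(\Gamma)+o_P(\sqrt I). \tag{8}$$

Let $\mathcal K$ be the set of keys with $\|\Gamma-A_0\|^2\le KD$ and $\|\xi\|^2\le2w$. By Lemma A.1 and Markov's inequality, its complement has probability $O(1/K)+o(1)$.

By Lemma A.2, the variable $\mathbf 1_{\mathcal K}(\psi-S_\xi(\Gamma))/\sqrt I$ tends to zero in probability. It is bounded in $L^2$, by (7) and because $|S_\xi(\Gamma)|\le\sqrt{2KI}$ on $\mathcal K$. So it tends to zero in $L^1$, as does its conditional expectation given $\xi$. Letting $K\to\infty$ proves (8).

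*Step 3: a competitor.* Let $A^\natural$ be the rotated model of Algorithm 1 with the present $w$, with all $q_j=1/2$, and with signs $\operatorname{sign}(\xi_j)$. By (6),
$$\operatorname{cost}(A^\natural)=(1+o(1))\,hw^2/2=\big(\tfrac{49}3+o(1)\big)\varepsilon_0 .$$
Also $\langle A^\natural,B_\xi\rangle=\frac12\sum_js_{j^-}|\xi_j|$. By (3) and the law of large numbers,
$$S_\xi(A^\natural)=\big(\sqrt{7/\pi}+o_P(1)\big)\sqrt I .$$
Optimality of $\hat A$ and (8) now give
$$S_\xi(\hat A)-\lambda\operatorname{cost}(\hat A)\ge S_\xi(A^\natural)-\lambda\operatorname{cost}(A^\natural)-o_P(\sqrt I). \tag{9}$$
Since $\sqrt{7/\pi}-49/750>1.42$, we have $S_\xi(\hat A)\ge(1.42-o_P(1))\sqrt I$. The threshold is $\Phi^{-1}(1-\alpha)\le\sqrt{2I}$, so (8) shows that the power tends to one.

*Step 4: the constant in the cost.* For $\kappa>0$, the matrix $A^\star+\kappa B_\xi$ is block diagonal in the singular bases. Its nontrivial blocks are
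$$\begin{pmatrix}s_{j^-}&0\\ \kappa\xi_j&s_{j^+}\end{pmatrix}.$$
The larger singular value $\sigma_j$ of such a block is at least $s_{j^-}$. The determinant then shows that the smaller one is at most $s_{j^+}$. So the top $r$ singular values of $A^\star+\kappa B_\xi$ are $s_1,\dots,s_{r-w}$ and $\sigma_1,\dots,\sigma_w$.

Replacing $s_{j^+}$ by $s_{j^-}$ and $\xi_j$ by $|\xi_j|$ can only increase the operator norm of the block. Therefore
$$\sigma_j^2\le\Big(\sqrt{s_{j^-}^2+\kappa^2\xi_j^2/4}+\kappa|\xi_j|/2\Big)^2\le s_{j^-}^2+\kappa s_{j^-}|\xi_j|+\kappa^2\xi_j^2 .$$
By Eckart–Young, every $A$ of rank at most $r$ satisfies
$$\kappa\langle A,B_\xi\rangle-\operatorname{cost}(A)\le\frac12\sum_j(\sigma_j^2-s_{j^-}^2)\le\kappa\langle A^\natural,B_\xi\rangle+\frac{\kappa^2}2\|\xi\|^2 .$$

Optimizing over $\kappa$ gives $\langle A-A^\natural,B_\xi\rangle\le\|\xi\|\sqrt{2\operatorname{cost}(A)}$. By Step 1 and $\varepsilon_0=o(D)$, it follows that
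$$S_\xi(\hat A)\le S_\xi(A^\natural)+o_P(\sqrt I).$$
Substituting in (9) yields $\operatorname{cost}(\hat A)\le(\frac{49}3+o_P(1))\varepsilon_0$, and $49/3<17$. ∎

### A.5 Proofs of Proposition 4.3 and Corollary 4.4

*Proof of Proposition 4.3.* On the two languages, the costs of a model $A$ are
$$\tfrac12\|A-A_0\|^2\mp\langle A-A_0,T\rangle .$$
Their average is $\frac12\|A-A_0\|^2$. By (5), and (1) with $Q=P_{A_0}$, the expectation of this quantity over keys is at least
$$\frac{(1-\beta)I-\log2}{(1+\delta)n}=(1-\beta-o(1))D .$$
At least one of the two expected costs is this large. ∎

*Proof of Corollary 4.4.* Along the flow, the cost decreases and
$$\int\big(\|\dot W\|^2+\|\dot U\|^2\big)\le\operatorname{cost}(\hat A)=O_P(\varepsilon_0).$$
Differentiation shows that $W^\top W-UU^\top$ is conserved. Thus $U^\top U=(A^\top A)^{1/2}$ and $WW^\top=(AA^\top)^{1/2}$ at all times.

By Cauchy–Schwarz and Lemma A.1, uniformly in time,
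$$\|B_\xi U^\top\|^2+\|W^\top B_\xi\|^2\le\sum_j\xi_j^2\big(\|Av_{j^-}\|+\|A^\top u_{j^+}\|\big)=O_P(\sqrt w\sqrt D)=O_P(w\sqrt g).$$
The time derivative of $\langle A,B_\xi\rangle$ is $\langle\dot W,B_\xi U^\top\rangle+\langle\dot U,W^\top B_\xi\rangle$. Over a duration $t_1$, this quantity therefore changes by $O_P\big((w\sqrt g\,t_1\varepsilon_0)^{1/2}\big)$.

For $t_1=o(g^{3/2}/(hD))$, the change is $o_P(w\sqrt g)$, so $S_\xi$ changes by $o_P(\sqrt I)$. The final model has expected cost $O(\varepsilon_0)$, so (8) applies to it. The power bound in Step 3 of Appendix A.4 is unchanged. ∎

## B Limitations and Future Directions

Both models assume that generated contexts resemble human contexts and that the detector can compute them. We do not treat exposure bias or detection without the prompt.

Theorem 3.1 requires many more experts than tokens, and its constants may be poor. Theorem 4.1 uses Gaussian outputs. We have not proved its analogue for a finite vocabulary with a shared bottleneck, which is the most natural next problem.

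Theorem 4.2 concerns the population optimum with a chosen key subspace. It does not analyze finite-step GRPO or an isotropic key on a full weight matrix. Corollary 4.4 covers gradient flow only, and an attacker who knows the language can recompute $A_0$.

Finally, quality here means cross-entropy on human text. The results do not imply that downstream task performance is preserved.
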